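\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{The Optimal Error of Shapley Value Approximation: Simple Random Sampling Is Minimax Below $\sqrt n$ Samples and Loses a Factor of Three Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Optimal Error of Shapley Value Approximation}
\institute{}
\maketitle

\begin{abstract}
The Shapley values of an $n$-player game are commonly approximated by averaging marginal contributions over $m$ random orders. This costs $mn$ evaluations of the game, and has mean squared error at most $\sigma^2/m$ when the marginal contributions have variance at most $\sigma^2$. We ask how well any algorithm can do with the same information and cost, and find a phase transition. For $m\ll\sqrt n$, simple random sampling is minimax among all adaptive algorithms, including the leading constant. For $\sqrt n\ll m\ll n^{3/2}$, the minimax mean squared error is $(1+o(1))\sigma^2/(3m)$, and a new stratified estimator attains it. In this range we also determine the optimal confidence interval at every confidence level. It is the normal interval for this variance, and it holds uniformly over all games, however heavy-tailed their marginal contributions. Finally, for all $m\le\exp(n^{1/20})$, the minimax mean squared error is $\Theta(\sigma^2/(m(1+\log_n m)))$, so the Monte Carlo rate itself is eventually suboptimal.
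\end{abstract}

\section{Introduction}

The Shapley value \cite{shapley} is the standard rule for dividing the gains from cooperation. It is used to share costs, measure voting power, price data and explain predictions. When a game is available only through an oracle, exact computation takes exponentially many calls, so the value is estimated by sampling.

Castro \textit{et al.} \cite{castro} average marginal contributions over $m$ random orders. Given a variance bound $\sigma^2$, they derive the error bound $z\sigma/\sqrt m$ from the central limit theorem (CLT), where $z$ is the normal quantile for failure probability $\delta$. Maleki \textit{et al.} \cite{maleki} observed that this is not a guarantee, since the accuracy of the CLT depends on the unknown game. They replaced it by Chebyshev's bound $\sigma/\sqrt{\delta m}$. They also proposed stratifying coalitions by size in order to improve on simple random sampling.

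This leaves three questions. What is the smallest error that can be guaranteed when only the variance is known? When does stratification, or any other method, improve on simple random sampling? And can a normal confidence interval be made valid for all games? These questions do not reduce to estimating a mean, because an algorithm chooses its coalitions, and each evaluation carries information about all players.

For a budget of $mn$ evaluations and large $n$, our contributions are the following.
\begin{itemize}
\item If $m\ll\sqrt n$, no algorithm improves on the worst-case mean squared error of simple random sampling by any constant factor. This covers stratification, regression, antithetic sampling and adaptive methods.

\item If $\sqrt n\ll m\ll n^{3/2}$, the optimal improvement is exactly a factor of three. It is attained by combining stratification with a new way of correlating the sampled coalitions.

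\item In the same range, the optimal error at every confidence level is $(1+o(1))z\sigma/\sqrt{3m}$. Equivalently, for $n^{-3/4}\ll\epsilon/\sigma\ll n^{-1/4}$,
\[
(1+o(1))\,\frac{z^2}{3}\cdot\frac{n\sigma^2}{\epsilon^2}
\]
evaluations are necessary and sufficient for each player's error to be at most $\epsilon$ with probability $1-\delta$. At $\delta=0.05$ the coefficient $z^2/3$ is $1.28$. With random orders, Chebyshev's bound gives $20$, Catoni's estimator \cite{catoni} gives $7.38$, and the CLT suggests $3.84$.

\item For larger budgets, the optimal improvement is $\Theta(\log_n m)$.
\end{itemize}

Section~\ref{sec:prelim} fixes notation and states the main theorem. Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} presents and analyses the estimator. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

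We identify a coalition of players from $N=\{1,\dots,n\}$ with its indicator vector $x\in\{0,1\}^n$, and write $|x|$ for its size. A game is a function $v:\{0,1\}^n\to\mathbb R$ with $v(0)=0$. The marginal contribution $\Delta_iv(x)$ is the value of $x$ with player $i$ included, minus its value with $i$ excluded. The Shapley value $\phi_i$ is the mean of $\Delta_iv(x)$ under the \emph{Shapley distribution}: choose a size uniformly from $\{0,\dots,n-1\}$, and then a uniform subset of $N\setminus\{i\}$ of that size. Let $\cG$ be the class of games in which, for every $i$, this random variable has variance at most $\sigma^2$.

We use two other formulas for $\phi$. Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. For $|x|=s$, put $u(x)=Px=x-(s/n)\mathbf 1$ and $r_s^2=\|u(x)\|^2=s(n-s)/n$. The coefficient of $v(x)$ in $\phi_i$ is $1/(s\binom ns)$ if $x_i=1$, and $-1/((n-s)\binom ns)$ otherwise. Hence
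\begin{equation}\label{eq:slices}
\phi=\frac{v(\mathbf 1)}{n}\mathbf 1+\sum_{s=1}^{n-1}\frac{\E_{|x|=s}[v(x)u(x)]}{r_s^2}.
\end{equation}

Call $x$ \emph{$p$-biased} if its coordinates are independent with mean $p$. Write $\E_p$ and $\Var_p$ for this law, and put $\lambda=p(1-p)$. If $p$ is uniform on $[0,1]$, the coordinates other than $i$ follow the Shapley distribution. The functions $(x-p)^S=\prod_{l\in S}(x_l-p)$ are orthogonal under $\E_p$, with squared norms $\lambda^{|S|}$. Expand
\[
v(x)=\sum_{S\subseteq N}a_S(p)(x-p)^S .
\]
The coefficient $a_S(p)$ is the mixed partial derivative, at $p\mathbf 1$, of Owen's multilinear extension of $v$ \cite{gowen}. Therefore
\begin{equation}\label{eq:owen}
\phi_i=\int_0^1a_{\{i\}}(p)\,dp,\qquad a_S'=\sum_{l\notin S}a_{S\cup\{l\}}.
\end{equation}
For $v\in\cG$ we have $\int_0^1\Var_p(\Delta_iv)\,dp\le\sigma^2$, and so
\begin{equation}\label{eq:energy}
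V(p):=\sum_i\Var_p(\Delta_iv)=\sum_{|S|\ge2}|S|\lambda^{|S|-1}a_S^2
\quad\text{satisfies}\quad\int_0^1V\le n\sigma^2.
\end{equation}

An \emph{algorithm} knows $n$ and $\sigma$, evaluates $v$ exactly on at most $mn$ coalitions, and outputs $\hat\phi\in\mathbb R^n$. It may be randomised and adaptive. Define
\begin{align*}
\cR(n,m)&=\inf_{\text{algorithms}}\ \sup_{v\in\cG}\ \frac1n\sum_i\E(\hat\phi_i-\phi_i)^2,\\
\epsilon^*(n,m)&=\inf\{\epsilon:\text{some algorithm has }\Pr(|\hat\phi_i-\phi_i|>\epsilon)\le\delta\text{ for all }v\in\cG,\ i\in N\}.
\end{align*}
Simple random sampling gives $\cR\le\sigma^2/m$. Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\delta/2)$. We write $a\ll b$ for $a/b\to0$, and $a\sim b$ for $a/b\to1$.

\begin{theorem}\label{thm:main}
Fix $\sigma>0$ and $\delta\in(0,1)$. Let $n\to\infty$, and let $m=m(n)$ be a positive integer.
\begin{enumerate}
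\item[(i)] If $m\ll\sqrt n$, then $\cR\sim\sigma^2/m$ and $\epsilon^*\ge(1-o(1))z\sigma/\sqrt m$.
\item[(ii)] If $\sqrt n\ll m\ll n^{3/2}$, then $\cR\sim\sigma^2/(3m)$ and $\epsilon^*\sim z\sigma/\sqrt{3m}$.
\item[(iii)] If $n^{d-1/2}\ll m\ll n^{d+1/2}/\ln n$ for a fixed integer $d\ge2$, then both $m\cR/\sigma^2$ and $m(\epsilon^*)^2/(z\sigma)^2$ lie between $\frac1{2d+1}-o(1)$ and $\frac1{d+1}+o(1)$.
\item[(iv)] Uniformly for $1\le m\le\exp(n^{1/20})$, we have $\cR=\Theta\big(\sigma^2/(m(1+\log_nm))\big)$.
\end{enumerate}
\end{theorem}

\section{Related Work}\label{sec:related}

We first review Shapley value estimators, then confidence intervals under a variance bound, and finally the tools that we borrow.

\subsection{Approximating the Shapley value}

Stratification by size \cite{maleki} was developed further by Castro \textit{et al.} \cite{castro17}, who allocate samples according to the stratum variances. Wang and Jia \cite{wangjia} and Kolpaczki \textit{et al.} \cite{svarm} reuse each evaluation for all players. Li \textit{et al.} \cite{adalina} obtain Euclidean error $\epsilon$ from $O(n\epsilon^{-2}\log(1/\delta))$ evaluations of a bounded game.

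Another line of work fits a surrogate game. Musco and Witter \cite{musco} and Chen \textit{et al.} \cite{chen} bound the error of linear regression in terms of its residual. Witter \textit{et al.} \cite{witter} use the surrogate as a control variate, and Liu \textit{et al.} \cite{liu} study the first-order efficiency of such estimators. Fumagalli \textit{et al.} \cite{polyshap,odd} consider polynomial surrogates and the pairing of coalitions with their complements. Our estimator takes sample reuse and polynomial control variates from these works.

Less is known about lower bounds. Wang and Jia \cite{wangjia} give an $\Omega(1/\epsilon)$ bound for the Banzhaf value, and Uribarri and Matakos \cite{exact} treat exact computation. To our knowledge, the constants in Theorem~\ref{thm:main}, the threshold $\sqrt n$ and the rate in (iv) are new.

\subsection{Confidence intervals when the variance is known}

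Catoni \cite{catoni} estimates a mean from $m$ independent samples to within $(1+o(1))\sigma\sqrt{2\ln(2/\delta)/m}$. He also shows that Chebyshev's bound is essentially tight for the sample mean, which confirms the objection raised in \cite{maleki}. Lee and Valiant \cite{lv} reach Catoni's constant without knowing $\sigma$, as $\delta\to0$. Theorem~\ref{thm:main}(ii) goes below the limit $z\sigma/\sqrt m$ that applies to all such estimators, because it uses the structure of the set of coalitions.

\subsection{Concentration inequalities and other tools}

We use four known facts.
\begin{description}
\item[(F1)] If $x,x'$ are independent uniform coalitions of given sizes, then $\ip{u(x)}{u(x')}$ is a centred hypergeometric variable, and $\Pr(|\ip{u(x)}{u(x')}|\ge t)\le2e^{-2t^2/n}$ \cite{hoeffding}.
\item[(F2)] A $\kappa$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\kappa^2)}$ \cite[Ch.~5]{blm}.
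\item[(F3)] For all $p\in(0,1)$ and $f:\{0,1\}^n\to\mathbb R$, the logarithmic Sobolev inequality gives $\E_p[f^2\ln(f^2/\E_pf^2)]\le\frac12\sum_l\E_p(\Delta_lf)^2$ \cite[Ch.~5]{blm}.
\item[(F4)] For $j\le n/2$, let $H_j$ be the space of homogeneous multilinear polynomials $f$ of degree $j$ with $\sum_l\partial_lf=0$. It is irreducible under permutations of the variables, and has dimension $D_j=\binom nj-\binom n{j-1}$ \cite{james,filmus}.
\end{description}

Three further ideas have earlier sources. The trace argument in Lemma~\ref{lem:info} is a vector-valued relative of Vyb\'iral's version of the Schur product theorem \cite{vybiral}. Handling adaptivity through a Gaussian prior is standard \cite{tww}. The correlated sample of Section~\ref{sec:cluster} is a randomised orthogonal array \cite{aowen}, built from Bose's elliptic quadric \cite{bose}.

\section{Simple Random Sampling and the Limits of Any Algorithm}\label{sec:lower}

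In this section we prove all the lower bounds. The case $j=0$ of the next theorem is the optimality of simple random sampling. Put $\omega_0=\omega_1=1$, and $\omega_j=\ln D_j$ for $j\ge2$.

\begin{theorem}\label{thm:lower}
Let $j=j(n)\ge0$ be an integer with $j=o(n)$. Suppose that $m\omega_j\ll\sqrt n\,D_j$, and that $m\ge n^{1/4}$ whenever $j\ge1$. Then
\[
\cR\ge(1-o(1))\frac{\sigma^2}{(2j+1)m},\qquad
\epsilon^*\ge(1-o(1))\frac{z\sigma}{\sqrt{(2j+1)m}}.
\]
\end{theorem}

We hide an additive game behind Gaussian noise. The noise has small marginal contributions and a negligible Shapley value, yet it limits what each evaluation can reveal. Fix $\eta\in(0,1/8]$; implied constants in this section may depend on $\eta$. By hypothesis, we can choose integers $\ell$ with
\begin{equation}\label{eq:ell}
\sqrt n\ll\ell\le n^{3/4},\qquad m\ell\omega_j\ll nD_j.
\end{equation}

\subsection{A random game}

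Give $H_j$ the Euclidean inner product on coefficients, and let $k_x\in H_j$ represent evaluation at $x$. If $j\le|x|\le n-j$, then $k_x\ne0$: consider a product of $j$ differences of variables, on disjoint pairs, each pair having one player inside $x$ and one outside. For these sizes put $y(x)=k_x/\|k_x\|$. For other sizes let $y(x)$ be any unit vector.

The symmetric matrix $\E_{|x|=s}[y(x)y(x)^{\mathsf T}]$ commutes with permutations and has trace one. By (F4),
\begin{equation}\label{eq:schur}
\E_{|x|=s}[y(x)y(x)^{\mathsf T}]=I/D_j\qquad(j\le s\le n-j).
\end{equation}
Next let $x'=x+e_i$, where $x_i=0$ and $j\le s=|x|<n-j$. For $f\in H_j$,
\[
\sum_{l:x'_l=1}f(x'-e_l)=(s+1-j)f(x'),\qquad
\sum_{l:x_l=0}f(x+e_l)=(n-s-j)f(x).
\]
The first identity holds for each monomial. The second follows from $\sum_l\partial_lf=0$ and Euler's identity $\sum_lx_l\partial_lf=jf$. By symmetry, they give $(s+1)\ip{k_x}{k_{x'}}=(s+1-j)\|k_{x'}\|^2$ and $(n-s)\ip{k_x}{k_{x'}}=(n-s-j)\|k_x\|^2$. Thus
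\begin{equation}\label{eq:neigh}
\ip{y(x)}{y(x')}^2=\Big(1-\frac j{s+1}\Big)\Big(1-\frac j{n-s}\Big).
\end{equation}

Let $c_s$ be the vector indexed by $a\in\{0,\dots,n+\ell\}$ with entries $\sqrt{2/\ell}\,\sin(\pi(a-s)/\ell)$ for $s\le a\le s+\ell$, and zero elsewhere. These are unit vectors, $\ip{c_s}{c_{s+1}}=\cos(\pi/\ell)$, and $\ip{c_s}{c_{s'}}=0$ for $|s-s'|\ge\ell$. Define
\[
g(x)=c_{|x|}\otimes y(x),\qquad w(x)=u(x)\otimes g(x)\otimes g(x),\qquad
\tau=\frac{(1-2\eta)\sigma}{\sqrt{2j+1}}.
\]
If $j=0$, put $b_s=1$ for all $s$, and $\nu=n\sigma^2$. If $j\ge1$, put
\[
b_s=\min\Big\{1,\Big(\frac{\min(s,n-s)}{\eta n}-1\Big)_+\Big\},\qquad\nu=\frac{\tau^2}{\ln^2n}.
\]
In both cases $1/\nu\ll m/\tau^2$. Let $\mu$ be a centred Gaussian vector with covariance $\nu P$, and let $J$ be an independent standard Gaussian tensor. The game is
\[
v(x)=b_{|x|}\,O(x),\qquad O(x)=\ip\mu{u(x)}+\tau\ip J{w(x)}.
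\]

\begin{lemma}\label{lem:class}
$\Pr(v\in\cG)\to1$.
\end{lemma}

\begin{proof}
Let $x'=x+e_i$ and $s=|x|$, and mark quantities at $x'$ with a prime. We have $\|u'-u\|\le1$ and $\ip u{u'}=s(n-s-1)/n$. If $b_{s+1}>0$, then \eqref{eq:neigh} applies for large $n$, and
\begin{align*}
\|w'-w\|^2&=\|u'-u\|^2+2\ip u{u'}\big(1-\ip g{g'}^2\big)\\
&\le1+\frac{2s(n-s-1)}n\Big(\frac j{s+1}+\frac j{n-s}+\frac{\pi^2}{\ell^2}\Big)
\le2j+1+\frac{\pi^2n}{2\ell^2}.
\end{align*}
Also $|b_{s+1}-b_s|\,\|w\|\le1/(\eta\sqrt n)$. Hence the part of $\Delta_iv(x)$ due to $J$, which we call $\xi(x)$, is a centred Gaussian variable with standard deviation at most $(1-2\eta+o(1))\sigma$.

Let $\|\xi\|$ be the $L^2$ norm under the Shapley distribution. Its mean is at most $(1-2\eta+o(1))\sigma$. Values of $\xi$ at coalitions whose sizes differ by more than $\ell$ are uncorrelated, and each size has probability $1/n$. Bounding row sums, the covariance operator of $\xi$ has norm at most $(2\ell+1)\sigma^2/n$. This norm is the squared Lipschitz constant of $J\mapsto\|\xi\|$. By (F2) and \eqref{eq:ell}, $\|\xi\|\le(1-\eta)\sigma$ for all $i$, except with probability $ne^{-\Omega(n^{1/4})}$.

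The part of $\Delta_iv(x)$ due to $\mu$ is $b_{s+1}\mu_i+(b_{s+1}-b_s)\ip\mu u$. If $j=0$, it is constant and adds no variance. If $j\ge1$, it is at most $(1+1/\eta)\max_l|\mu_l|$ in absolute value, which is $O(\tau/\sqrt{\ln n})$ with probability tending to one. \qed
\end{proof}

\begin{lemma}\label{lem:value}
$\phi=\bar b\mu+\zeta$, where $\bar b\ge1-4\eta-o(1)$ is deterministic and $\frac1n\E\|\zeta\|^2=o(\tau^2/m)$.
\end{lemma}

\begin{proof}
We have $v(\mathbf 1)=0$ and $\E_{|x|=s}[uu^{\mathsf T}]=r_s^2P/(n-1)$. So \eqref{eq:slices} gives the decomposition, with $\bar b=\frac1{n-1}\sum_{s=1}^{n-1}b_s$ and
\[
\E\|\zeta\|^2=\tau^2\sum_{s,s'=1}^{n-1}b_sb_{s'}\ip{c_s}{c_{s'}}^2\,\E\big[\rho^2\ip{y(x)}{y(x')}^2\big].
\]
Here $x,x'$ are independent uniform coalitions of sizes $s,s'$, and $\rho=\ip{u(x)}{u(x')}/(r_sr_{s'})$. At most $2n\ell$ terms are nonzero. By \eqref{eq:ell}, it suffices to show that in each of them the expectation is $O(\omega_j/(nD_j))$.

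For $j=0$, it equals $\E\rho^2=1/(n-1)$. For $j\ge1$, we have $r_s^2,r_{s'}^2\ge\eta n/2$, so (F1) gives $\Pr(\rho^2>t)\le2e^{-\eta^2nt/2}$. If $j=1$, then $y=u/r_s$ and the expectation is $\E\rho^4=O(n^{-2})$. If $j\ge2$, split at $t=2\ln(nD_j)/(\eta^2n)$. By \eqref{eq:schur}, the expectation is at most $t/D_j+2/(nD_j)$. This suffices, since $D_j\ge n$ for large $n$. \qed
\end{proof}

\subsection{Bounding what the evaluations reveal}

We help the algorithm by answering each query $x$ with $O(x)$, from which it can compute $v(x)$. We may assume that it makes exactly $M=mn$ queries.

\begin{lemma}\label{lem:info}
Given the algorithm's random seed and all the answers, each $\mu_i$ is Gaussian, with a variance $\theta_i>0$ satisfying
\[
\Big(1-\frac1n\Big)^2\sum_{i=1}^n\frac1{\theta_i}\le\frac n\nu+\frac M{\tau^2}.
\]
\end{lemma}

\begin{proof}
Each answer is a linear function of the Gaussian vector $(\mu,J)$, and this function is determined by the seed and the earlier answers. By induction, the conditional law is Gaussian, with the covariance it would have if the realised queries had been fixed in advance.

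So fix the queries, and write $u_t,g_t,w_t$ for their vectors. The conditional mean of $\mu_i$ is a linear combination of the answers, with coefficients $\alpha_{it}$, say. Put $\kappa=1-1/n$, $m_i=\sum_t\alpha_{it}(u_t)_i$ and $W_i=\sum_t\alpha_{it}w_t$. Then
\begin{equation}\label{eq:theta}
\theta_i=\nu\Big\|Pe_i-\sum_t\alpha_{it}u_t\Big\|^2+\tau^2\|W_i\|^2\ge\nu(\kappa-m_i)^2+\tau^2\|W_i\|^2.
\end{equation}
Take any weights $h_i\ge0$, and let $\alpha_t=(h_i\alpha_{it})_{i\in N}$. Consider the square matrix
\[
A=\sum_{t=1}^M(\alpha_t\otimes g_t)(u_t\otimes g_t)^{\mathsf T}.
\]
Its rank is at most $M$. Since $\|g_t\|=1$, its trace is $\sum_ih_im_i$. Its squared Frobenius norm is $\sum_ih_i^2\|W_i\|^2$. Using $(\mathrm{tr}A)^2\le\mathrm{rank}(A)\|A\|_F^2$, then Cauchy--Schwarz and \eqref{eq:theta}, we get
\begin{align*}
\kappa\sum_ih_i&\le\Big(n\sum_ih_i^2(\kappa-m_i)^2\Big)^{1/2}+\Big(M\sum_ih_i^2\|W_i\|^2\Big)^{1/2}\\
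&\le\Big(\frac n\nu+\frac M{\tau^2}\Big)^{1/2}\Big(\sum_ih_i^2\theta_i\Big)^{1/2}.
\end{align*}
The choice $h=e_i$ shows that $\theta_i>0$. The choice $h_i=1/\theta_i$ gives the claim. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $\iota$ be a uniformly random player, and fix $a>0$. Among intervals of a given length, a Gaussian law gives the most mass to the one centred at its mean. The function $t\mapsto\Phi(\sqrt t)$ is concave, and Lemma~\ref{lem:info} gives $\frac1n\sum_i1/\theta_i\le(1+o(1))m/\tau^2$. By Jensen's inequality,
\[
\Pr\big(|\hat\phi_\iota-\bar b\mu_\iota|\le a\tau/\sqrt m\big)\le2\Phi\big((1+o(1))a/\bar b\big)-1.
\]
By Lemmas~\ref{lem:class} and~\ref{lem:value}, every sequence of algorithms therefore satisfies
\[
\liminf_n\Pr\big(v\in\cG,\ |\hat\phi_\iota-\phi_\iota|>a\tau/\sqrt m\big)\ge2\Phi\Big(-\frac a{1-4\eta}\Big).
\]
If $a<(1-4\eta)z$, the right side exceeds $\delta$, so $\epsilon^*\ge a\tau/\sqrt m$ for large $n$. Integrating against $2a\,da$ and using Fatou's lemma gives $\liminf m\cR/\tau^2\ge(1-4\eta)^2$. Now let $\eta\to0$. \qed
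\end{proof}

\section{Stratified Sampling with Correlated Coalitions}\label{sec:upper}

Equation~\eqref{eq:energy} charges an interaction among $k$ players $k$ times. An estimator that reuses each evaluation for all players pays for that interaction only once. To gain a factor of three, we must therefore remove the terms of degrees one and two at negligible cost.

The linear terms vary with $p$ on the scale $1/\sqrt n$, so they can be learned on slightly more than $\sqrt n$ strata. This explains the threshold. There are too many quadratic terms to learn, so we cancel them by correlating the coalitions. Pairing with complements does this at $p=1/2$, but it doubles the contribution of the cubic terms. The next construction avoids that loss.

Fix $\eta\in(0,1/8]$ and an integer $d\ge1$, and put $d^*=\max\{3,d+1\}$. Let $B=[\eta^2,1-\eta^2]$ and $\lambda_0=\eta^2/2$, so that $\lambda\ge\lambda_0$ on $B$.

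\subsection{Cancelling pairwise interactions}\label{sec:cluster}

Choose a prime $q\in[4\eta^{-3},8\eta^{-3}]$ and a non-square $c\in\mathbb F_q$. Put $Q=q^4$. For $t\in\mathbb F_q^4$ and $\xi\in\mathbb F_q^2$, let
\[
F_t(\xi)=t_0+t_1\xi_1+t_2\xi_2+t_3(\xi_1^2-c\,\xi_2^2).
\]
A \emph{cluster} with bias $p$ consists of $Q$ coalitions $x^t$, generated as follows. Each player $i$ independently draws a uniform $\xi^i\in\mathbb F_q^2$, a uniform bijection $\pi_i:\mathbb F_q\to\{0,\dots,q-1\}$, and independent uniform variables $U_{t,i}\in[0,1]$. Then
\[
x_i^t=1\quad\text{if and only if}\quad\pi_i(F_t(\xi^i))+U_{t,i}<pq.
\]
Every $x^t$ is $p$-biased.

\begin{lemma}\label{lem:cluster}
For $p\in B$ there are numbers $\gamma_k$ such that every $f=\sum_Sf_S(x-p)^S$ satisfies
\[
\E\Big(\frac1Q\sum_tf(x^t)\Big)^2=\frac1Q\sum_S\gamma_{|S|}\lambda^{|S|}f_S^2.
\]
Moreover, $\gamma_1+\gamma_3\le\eta$, and $\gamma_1+\gamma_k\le1+\eta$ for all $k\ge4$.
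\end{lemma}

\begin{proof}
Given $\pi_i(F_t(\xi^i))$, the bit $x_i^t$ is deterministic except for at most one of the $q$ values. Its conditional mean therefore has variance $\beta\lambda$, where $0\le1-\beta\le1/(4q\lambda)\le\eta/8$.

Let $t\ne t'$. Given $\xi^i$, the covariance of $x_i^t$ and $x_i^{t'}$ is $\beta\lambda$ if $F_{t-t'}(\xi^i)=0$, and $-\beta\lambda/(q-1)$ otherwise. If $F_{t-t'}$ has $Z$ zeros, their correlation is thus
\[
\rho(t-t')=\beta\,\frac{Z/q-1}{q-1}.
\]
Put $\rho(0)=1$. Since players are independent, $\E[(x^t-p)^S(x^{t'}-p)^{S'}]$ equals $(\lambda\rho(t-t'))^{|S|}$ if $S=S'$, and zero otherwise. This proves the identity, with $\gamma_k=\sum_t\rho(t)^k$.

The form $\xi_1^2-c\xi_2^2$ is the norm from $\mathbb F_{q^2}$ to $\mathbb F_q$. It takes the value $0$ once, and every other value $q+1$ times. Completing the square when $t_3\ne0$, we find $q^2(q-1)$ vectors $t$ with $Z=1$, and $q^2(q-1)^2$ with $Z=q+1$. When $t_3=0$, the $q-1$ nonzero constants have $Z=0$, and all other $t\ne0$ have $Z=q$. Hence, for $k\ge1$,
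\[
\gamma_k=1+\beta^k\Big[\frac{q^2(q-1)}{(-q)^k}+\frac{q^2(q-1)^2}{(q(q-1))^k}+\frac{q-1}{(1-q)^k}\Big].
\]
The bracket equals $-1$ for $k=1$, and is at most $-1+1/q$ for $k=3$. For $k\ge4$ it is at most $2/q$ in absolute value. So $\gamma_1=1-\beta$, $\gamma_3\le3(1-\beta)+1/q$, and $\gamma_k\le1+2/q$ for $k\ge4$. The claims follow from $1/q\le\eta/4$. \qed
\end{proof}

\subsection{The estimator and a non-asymptotic bound}

Algorithm~1 has positive integer parameters $r_0,K,r,L$. All $n$ marginal contributions at one coalition cost $n+1$ evaluations.

\medskip
\noindent\textbf{Algorithm 1 (Stratified cluster sampling).}
\begin{enumerate}
\item \emph{Extreme strata.} Draw $r_0$ independent pairs $(p,x)$, with $p$ uniform on $[0,1]\setminus B$ and $x$ $p$-biased. Let $T_i$ be $2\eta^2$ times the average of $\Delta_iv(x)$.

\item \emph{Pilot.} Divide $B$ into $K$ equal intervals. In each interval draw $r$ independent triples $(p,x,x')$, with $p$ uniform in the interval and $x,x'$ independent and $p$-biased. On that interval, let $h_{\{i\}}$ be the average of $\Delta_iv(x)$. For $2\le|S|\le d$ and $i=\min S$, let $h_S$ be the average of
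\[
\big(\Delta_iv(x)-\Delta_iv(x')\big)\,(x-p)^{S\setminus\{i\}}\,\lambda^{1-|S|}.
\]

\item \emph{Clusters.} Repeat the following $L$ times independently. Draw $p$ uniformly from $B$, a cluster $(x^t)$ with bias $p$, and an independent $p$-biased coalition $x^*$. With $f=v-\sum_{1\le|S|\le d}h_S(p)(x-p)^S$, compute for every $i$
\[
Y_i[f]=\frac1{Q\lambda}\sum_t\big(f(x^t)-f(x^*)\big)(x_i^t-p).
\]

\item Output $\hat\phi_i=T_i+\int_Bh_{\{i\}}(p)\,dp+|B|\,\bar Y_i$, where $\bar Y_i$ is the average of the $L$ values from Step 3.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Algorithm~1 uses at most $(n+1)(r_0+2Kr)+(Q+1)L$ evaluations and is unbiased. For every $v\in\cG$ and every $i$, we can write $\hat\phi_i-\phi_i=G+H$, where
\begin{align*}
\E G^2&\le\frac{(1+\eta)\,n\sigma^2}{d^*QL},\\
\E H^2&\le\frac{2\eta^2\sigma^2}{r_0}+\frac{2\sigma^2(1+\Gamma)}{\lambda_0^2L},\qquad
\Gamma=\frac{2n}{\lambda_0^{2d}}\Big(\frac{n^{d-1}}r+\frac n{K^2}\Big).
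\end{align*}
\end{theorem}

\begin{proof}
The variable $T_i$ has mean $\int_{[0,1]\setminus B}a_{\{i\}}$ and variance at most $2\eta^2\sigma^2/r_0$. Given the pilot and $p$, the mean of $Y_i[f]$ is $a_{\{i\}}(p)-h_{\{i\}}(p)$. So $\hat\phi_i$ is unbiased by \eqref{eq:owen}.

We next show that
\begin{equation}\label{eq:pilot}
\E\int_B\sum_{1\le|S|\le d}(a_S-h_S)^2\,dp\le\Gamma\sigma^2.
\end{equation}
On each interval, $h_S$ is unbiased for the average $\bar a_S$ of $a_S$ over that interval. For a singleton, $\int_B\Var(h_S)\le\sigma^2/r$. For a larger set, each summand has second moment at most $2\lambda_0^{-2d}\Var_p(\Delta_iv)$ given $p$. There are at most $n^d$ sets, so the variances contribute at most $2\lambda_0^{-2d}n^d\sigma^2/r$.

For the remaining part, \eqref{eq:owen}, Cauchy--Schwarz and \eqref{eq:energy} give
\[
\sum_{1\le|S|\le d}(a_S')^2\le n\sum_{2\le|S|\le d+1}|S|\,a_S^2\le n\lambda_0^{-d}V(p)\qquad(p\in B).
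\]
Each interval has length at most $1/K$, so $\int_B(a_S-\bar a_S)^2\le K^{-2}\int_B(a_S')^2$. The sum over $S$ is at most $\lambda_0^{-d}n^2\sigma^2/K^2$. This proves \eqref{eq:pilot}.

Now write $f=a_\emptyset+f_0+f_1$, where
\[
f_0=\sum_{|S|>d,\ i\notin S}a_S(p)(x-p)^S.
\]
The constant $a_\emptyset$ cancels in $Y_i$. Let $G$ be $|B|$ times the average of the $L$ values of $Y_i[f_0]$. These values are independent, identically distributed and centred, and they do not involve the pilot. Since $f_0(x^*)$ is centred and independent of the cluster given $p$, Lemma~\ref{lem:cluster} yields
\[
\E\big[Y_i[f_0]^2\mid p\big]=\frac1Q\sum_{|S|>d,\ i\notin S}(\gamma_{|S|+1}+\gamma_1)\lambda^{|S|-1}a_S^2\le\frac{(1+\eta)V(p)}{d^*Q}.
\]
The inequality uses $\gamma_{|S|+1}+\gamma_1\le(1+\eta)|S|/d^*$. This is clear for $|S|\ge d^*$. The only other case is $d=1$ and $|S|=2$, where the left side is at most $\eta$. The bound on $\E G^2$ follows from \eqref{eq:energy}.

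Finally, $H$ is the sum of two independent centred terms: the centred version of $T_i$, and $|B|$ times the average of the $Y_i[f_1]$, centred given the pilot. By Jensen's inequality, the second moment of $Y_i[f_1]$ given the pilot and $p$ is at most $2\lambda_0^{-2}\E_pf_1^2$. Also
\[
\E_pf_1^2\le\sum_{1\le|S|\le d}(a_S-h_S)^2+\Var_p(\Delta_iv).
\]
The bound on $\E H^2$ now follows from \eqref{eq:pilot}. \qed
\end{proof}

\subsection{A central limit theorem that is uniform over games}

Keep $d$ and $\eta$ fixed, and suppose that $m\gg n^{d-1/2}$. Put $\chi=(m/n^{d-1/2})^{1/3}$, which tends to infinity, and choose
\begin{equation}\label{eq:par}
r_0=\lceil\eta m\rceil,\quad L=\Big\lfloor\frac{(1-2\eta)mn}{Q+1}\Big\rfloor,\quad
K=\lceil\chi\sqrt n\rceil,\quad r=\lceil\chi n^{d-1}\rceil.
\end{equation}
Then $Kr=o(m)$, so the algorithm uses at most $mn$ evaluations for large $n$. Also $\Gamma=o(n)$. Theorem~\ref{thm:upper} gives, uniformly over games and players,
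\begin{equation}\label{eq:GH}
\E G^2\le\big(1+O(\eta)+o(1)\big)\frac{\sigma^2}{d^*m},\qquad
\E H^2\le\big(2\eta+o(1)\big)\frac{\sigma^2}m.
\end{equation}

The marginal contributions of a single player may have arbitrary tails. The term $G$, however, is built from coalition values, and (F3) limits how heavy their tails can be.

\begin{lemma}\label{lem:clt}
Write $\sqrt m\,G/\sigma=\sum_{l=1}^LX_l$, with one term for each cluster. For every fixed $a>0$, uniformly over $v\in\cG$ and $i\in N$,
\[
\sum_{l=1}^L\E\big[X_l^2;\ |X_l|>a\big]=O(1/\ln m).
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $a$ and $\eta$. On $N\setminus\{l\}$, both the $p$-biased law and the Shapley distribution are uniform given the size, and the latter gives each size probability $1/n$. Hence $\E_p(\Delta_lv-\phi_l)^2\le n\sigma^2$, and $V(p)\le n^2\sigma^2$ for every $p$.

By \eqref{eq:energy}, both $\E_pf_0^2$ and $\sum_l\E_p(\Delta_lf_0)^2$ are at most $V(p)$. From (F3) and $t\ln t\ge-1$, we obtain
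\[
\E_p\big[f_0^2\ln_+(f_0^2/\E_pf_0^2)\big]\le2V(p).
\]
Since $\E_pf_0^2\le n^2\sigma^2$, it follows that for any fixed $a'>0$ and large $m$,
\begin{equation}\label{eq:tail}
\E_p\big[f_0^2;\ |f_0|>a'n\sigma\sqrt m\big]\le\frac{2V(p)}{\ln(a'^2m)}.
\end{equation}
Now $L=\Theta(mn)$, so $|X_l|$ is at most $O(1/(n\sigma\sqrt m))$ times the largest value of $|f_0|$ on the $Q+1$ coalitions of that round. Each of these is $p$-biased. By \eqref{eq:tail}, the sum in the statement is at most
\[
O\Big(\frac L{n^2\sigma^2m}\Big)\int_B\frac{V(p)}{\ln m}\,dp=O(1/\ln m).
\]
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The lower bounds in (i), (ii) and (iii) are Theorem~\ref{thm:lower} with $j=0$, $j=1$ and $j=d$, respectively. Simple random sampling gives the upper bound in (i).

For the upper bounds in (ii), where $d=1$, and in (iii), use the parameters \eqref{eq:par}. By \eqref{eq:GH} and the triangle inequality in $L^2$, letting $n\to\infty$ and then $\eta\to0$ gives $\limsup m\cR/\sigma^2\le1/d^*$.

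To bound $\epsilon^*$, take any sequence of games in $\cG$ and players. Along a subsequence, the variance of $\sqrt m\,G/\sigma$ converges to some $\varsigma^2\le(1+O(\eta))/d^*$. By Lemma~\ref{lem:clt} and the Lindeberg--Feller theorem, $\sqrt m\,G/\sigma$ converges in law to $\varsigma Z$, with $Z$ standard normal. (If $\varsigma=0$, this follows from Chebyshev's inequality.) By \eqref{eq:GH},
\[
\Pr\big(\sqrt m\,|H|/\sigma>\eta^{1/4}\big)\le2\sqrt\eta+o(1).
\]
Fix $a>z/\sqrt{d^*}$. Since the sequence was arbitrary, for small enough $\eta$ we have
\[
\limsup_n\ \sup_{v\in\cG,\,i\in N}\Pr\Big(|\hat\phi_i-\phi_i|>\frac{a\sigma}{\sqrt m}\Big)
\le2\Phi\Big(-\frac{(a-\eta^{1/4})\sqrt{d^*}}{1+O(\eta)}\Big)+2\sqrt\eta<\delta.
\]
Thus $\epsilon^*\le(1+o(1))z\sigma/\sqrt{d^*m}$, which completes (ii) and (iii).

For the lower bound in (iv), use $j=0$ if $m<n^{1/4}$, and $j=\lceil3\log_nm\rceil$ otherwise. In the second case $j\le\sqrt n$, so $D_j\ge\frac12(n/j)^j\ge\frac12m^{3/2}$ and $m\omega_j=O(D_j)$. Theorem~\ref{thm:lower} therefore applies along every sequence $m(n)$ in the stated range, which gives uniformity.

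For the upper bound in (iv), use simple random sampling if $m<n^7$. Otherwise apply Theorem~\ref{thm:upper} with
\[
d=\lfloor\tfrac17\log_nm\rfloor\le n^{1/20},\qquad\eta=\frac1{8d},\qquad K=r=n^{3d},
\]
and with $r_0,L$ as in \eqref{eq:par}. Since $Kr\le m/n=o(\eta m)$, the budget is respected. For large $n$ we have $\lambda_0^{-1}=128d^2\le n$, so $\Gamma\le4$. Also $Q=O(d^{12})$. Hence $\E G^2=O(\sigma^2/(dm))$, and
\[
\E H^2=O\Big(\frac{\sigma^2}{dm}+\frac{d^{16}\sigma^2}{nm}\Big)=O\Big(\frac{\sigma^2}{dm}\Big).
\]
\qed
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

We studied the approximation of all Shapley values of a general game when only a bound on the variance of the marginal contributions is known. Simple random sampling is minimax with fewer than about $\sqrt n$ samples per player. Beyond that point, and up to $n^{3/2}$ samples, stratified cluster sampling gains the optimal factor of three, and its normal confidence interval is valid uniformly over games. For larger budgets the optimal gain grows as $\log_nm$.

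Several questions remain. Beyond $n^{3/2}$ samples, the constants in Theorem~\ref{thm:main}(iii) differ by a factor of less than two, and we have not closed this gap. We have not described the transition at $m=\Theta(\sqrt n)$, and below it we determine the exact constant only for the mean squared error. Finally, although Theorem~\ref{thm:upper} holds for every $n$, its parameters were chosen to keep the proofs short. Finding the smallest games for which the gain is visible in practice will need a more careful choice.

\end{document}
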